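# Tradeoff Curves of Unary Geometric Programs for VLSI Circuit Sizing

Claude

*Autonomous unpublished manuscript*

**Abstract.** Minimizing a weighted sum of Elmore delays plus a price times the chip area is a unary geometric program. Varying the price traces a tradeoff curve. In this paper, we determine the shape of this curve and the cost of computing all of it. For $n$ components there are at most $2n$ breakpoints, where a size leaves or reaches a bound. Between breakpoints, every optimal size is a Stieltjes function of the price. Conversely, every Stieltjes function is a limit of optimal-area curves of inverter chains. Over a price range of fixed ratio, we show that $O(\varepsilon^{-1/3})$ solves give a $(1+\varepsilon)$-optimal solution at every price, whatever the circuit. The general bound for solution paths is $O(\varepsilon^{-1/2})$. With a second price on power, $O(\varepsilon^{-2/3})$ solves suffice. Both exponents are optimal among methods that combine logarithms of sizes linearly. With one price and no breakpoint in the range, $O(\log(1/\varepsilon))$ solves suffice. The improvement does not extend to maximum delay, whose curve can need $\Omega(\varepsilon^{-1/2})$ bits to describe.

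**Keywords:** VLSI design, unary geometric programming, gate sizing, wire sizing, tradeoff curve, solution path, Stieltjes function

## 1. Introduction

Sizing of gates and wires trades delay against area and power, and a designer usually wants to see the whole tradeoff before choosing a point on it. Fishburn and Dunlop [9] formulated sizing as a geometric program. Chen, Chu and Wong [4] reduced the common formulations to weighted delay problems by Lagrangian relaxation. Chu and Wong [5] identified these problems as *unary geometric programs* and analyzed a greedy algorithm for them. They also plotted an area versus maximum delay curve, and observed that each new point was cheap once a neighboring point was known. Earlier, Berkelaar, Buurman and Jess [2] had traced tradeoff curves of a piecewise linear model.

These works leave two questions open. What can the tradeoff curve of a unary geometric program look like? How many of its points must be computed to know all the others?

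General answers to the second question are known. A convex curve can be approximated within $\varepsilon$ from $O(\varepsilon^{-1/2})$ points [14]. The same order was obtained for solution paths by Giesen et al. [10], Mairal and Yu [12] and Ndiaye et al. [13]. With two parameters, the corresponding grid has order $\varepsilon^{-1}$ points. Dong, Grigas and Gupta [7] obtained better rates for smooth or analytic paths, with constants depending on the instance. However, bounds on the sizes make the path nondifferentiable, and the number of its corners can grow with the circuit. To our knowledge, no bound below $\varepsilon^{-1/2}$ that is uniform over circuits was known.

We study the following objects.

**Definition 1.** Let $p\in\{1,2\}$. The *priced unary geometric program* at a positive price vector $\lambda=(\lambda_1,\dots,\lambda_p)$ is

$$
\begin{aligned}
\text{Minimize }\ & u_\lambda(x)=\sum_i\frac{\alpha_i}{x_i}+\sum_i\beta_ix_i+\sum_{i\ne j}\gamma_{ij}\frac{x_i}{x_j}+\sum_{r=1}^p\lambda_r\sum_i\omega_{ri}x_i\\
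\text{subject to }\ & L_i\le x_i\le U_i\quad\text{for }1\le i\le n,
\end{aligned}
$$

where $\alpha_i,\beta_i,\gamma_{ij}\ge0$, $\omega_{ri}>0$ and $0<L_i<U_i<\infty$.

In a circuit, the first three sums are the weighted delay, $\sum_i\omega_{1i}x_i$ is the area, and $\sum_i\omega_{2i}x_i$ is the power. The objective is strictly convex in $z=\ln x$, so it has a unique minimizer $x(\lambda)$. Let $F(\lambda)$ be the minimum. A feasible $x$ is *$\varepsilon$-optimal* if $u_\lambda(x)\le(1+\varepsilon)F(\lambda)$. A *solve* with precision $\delta$ returns a feasible $\hat x$ with $|\ln \hat x_i-\ln x_i(\lambda)|\le\delta$ for all $i$. Throughout, $0<\varepsilon\le1/2$.

**Definition 2.** A *Stieltjes function* is a finite function on $(0,\infty)$ of the form

$$
f(\lambda)=c+\int_{[0,\infty)}\frac{d\mu(r)}{\lambda+r},
$$

where $c\ge0$ and $\mu$ is a non-negative measure.

For one price, we show that $x(\lambda)$ is piecewise Stieltjes, and that every Stieltjes function can be approached by optimal areas. We also bound the total bending of each size independently of the number of pieces. For $p$ prices in a range of fixed ratio, we give an algorithm that finds $\varepsilon$-optimal solutions at all prices with $O(\varepsilon^{-p/3})$ solves. The constants in all these bounds are absolute.

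Several ingredients are borrowed. Monotone dependence on a price is classical [6,16], and we derive it by the comparison argument of [5]. Passing a property of means to a fixed point of their iteration is used for matrix means in [11], and fixed point equations with Stieltjes solutions are studied in [1]. The counting of bisections follows Birman and Solomjak [3].

Section 2 collects the monotonicity properties. In section 3, we describe the shape of the curve. In section 4, we present and analyze the algorithm. In section 5, we prove the lower bounds. Two longer proofs are given in the appendices.

## 2. Dependence of the solution on the prices

In this section, we show that higher prices move all sizes in the same direction, at a bounded speed. Vector inequalities are componentwise. Let

$$
A_k(x)=\alpha_k+\sum_{i\ne k}\gamma_{ik}x_i,\qquad
B_k(x,\lambda)=\beta_k+\sum_r\lambda_r\omega_{rk}+\sum_{j\ne k}\frac{\gamma_{kj}}{x_j},\qquad
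q_k=\sqrt{\frac{A_k}{B_k}}.
$$

The greedy algorithm replaces $x_k$ by $\min\{U_k,\max\{L_k,q_k(x,\lambda)\}\}$ for $k=1,\dots,n$, and repeats. Started from $(L_1,\dots,L_n)$, it converges to $x(\lambda)$ [5, theorem 1].

**Lemma 1.** If $\lambda\le\lambda'\le\rho\lambda$, then $x(\lambda)/\rho\le x(\lambda')\le x(\lambda)$.

*Proof.* Suppose $y/\rho\le y'\le y$. In passing from $(y,\lambda)$ to $(y',\lambda')$, the value $A_k$ decreases and $B_k$ increases, each by a factor of at most $\rho$. So

$$
q_k(y,\lambda)/\rho\le q_k(y',\lambda')\le q_k(y,\lambda). \tag{1}
$$

Truncation to $[L_k,U_k]$ preserves these inequalities. Run the greedy algorithm at both prices from $(L_1,\dots,L_n)$, apply (1) at each step, and take the limit. □

We say that the *status* of component $k$ is *upper*, *free* or *lower* according as $x_k(\lambda)=U_k$, $L_k<x_k(\lambda)<U_k$ or $x_k(\lambda)=L_k$. By lemma 1, the status changes at most twice along any increasing sequence of price vectors.

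Let $g_k(\lambda)=x_kB_k-A_k/x_k$, evaluated at $x(\lambda)$. This is the derivative of the objective with respect to $z_k$. By optimality, $g_k\le0$ in the upper status, $g_k=0$ in the free status, and $g_k\ge0$ in the lower status.

**Lemma 2.** If $\lambda\le\lambda'$, then $g(\lambda)\le g(\lambda')$.

*Proof.* Fix $k$. By lemma 1, there are two cases.

*Case 1:* $x_k(\lambda')=x_k(\lambda)$. Then $A_k$ does not increase and $B_k$ does not decrease, so $g_k$ does not decrease.

*Case 2:* $x_k(\lambda')<x_k(\lambda)$. Then $x_k(\lambda)>L_k$ and $x_k(\lambda')<U_k$. So $g_k(\lambda)\le0\le g_k(\lambda')$. □

## 3. Shape of the tradeoff curve

In this section, $p=1$ and we write $\omega_k=\omega_{1k}$. A *breakpoint* is a price at which some status is not locally constant. There are at most $2n$ breakpoints. In section 3.1, we describe the curve between them. In section 3.2, we bound their combined effect.

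### 3.1. Between breakpoints

We use the following standard facts [15, chapters 2 and 7]. Stieltjes functions are closed under non-negative linear combinations and finite pointwise limits. If $f_1$ and $f_2$ are nonzero Stieltjes functions, then so are $\sqrt{f_1f_2}$ and $(1/f_1+1/f_2)^{-1}$. A local adjustment in the greedy algorithm, without its truncation, is built from exactly these operations.

**Theorem 1.** On any interval whose interior contains no breakpoint, each $x_k(\lambda)$ coincides with a Stieltjes function. So does the optimal area $\sum_k\omega_kx_k(\lambda)$.

*Proof.* Fix $\lambda_0$ in the interior, and let $\Phi$ be the set of free components at $\lambda_0$. For every $\lambda>0$, define $\xi^{(0)}(\lambda)=x(\lambda_0)$ and

$$
\xi_k^{(m+1)}(\lambda)=
\begin{cases}
q_k(\xi^{(m)}(\lambda),\lambda)&\text{if }k\in\Phi,\\
x_k(\lambda_0)&\text{otherwise.}
\end{cases}
$$

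For $k\in\Phi$, we have $q_k(x(\lambda_0),\lambda_0)=x_k(\lambda_0)>0$, so $A_k$ is not identically zero.

We claim that every $\xi_k^{(m)}$ is a nonzero Stieltjes function. This holds for $m=0$. Assume it for $m$, and let $k\in\Phi$. Then $A_k(\xi^{(m)})$ is Stieltjes. Moreover, $B_k(\xi^{(m)},\lambda)$ is the sum of the reciprocals of the Stieltjes functions $1/(\lambda\omega_k)$, $1/\beta_k$ and $\xi_j^{(m)}/\gamma_{kj}$, where terms with zero coefficient are omitted. So $1/B_k$ is Stieltjes, and hence so is $\sqrt{A_k\cdot(1/B_k)}$. The claim follows.

The iteration preserves the order of vectors. Its first step does not increase any coordinate if $\lambda\ge\lambda_0$, and does not decrease any if $\lambda\le\lambda_0$. So the iterates are monotone in $m$. By (1), they stay within a factor $\max\{\lambda/\lambda_0,\lambda_0/\lambda\}$ of $x(\lambda_0)$. Therefore they converge for every $\lambda>0$ to a positive fixed point $\xi(\lambda)$, whose coordinates are Stieltjes functions.

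Hold the components outside $\Phi$ at their values in $x(\lambda_0)$. Then $\xi(\lambda)$ is a stationary point of $u_\lambda$ in the remaining variables. For $\lambda$ in the interior of the given interval, so is $x(\lambda)$. By strict convexity in $z$, the two are equal. Continuity gives equality at the endpoints. □

Thus each piece extends analytically to the complex plane cut along $(-\infty,0]$, however large the circuit is. The next theorem shows that no smaller closed class of functions contains all area curves.

**Theorem 2.** Let $f$ be a Stieltjes function, let $I\subset(0,\infty)$ be a compact interval, and let $\delta>0$. There is a circuit of disjoint inverter chains such that, throughout $I$, all components are free and the optimal area is within $\delta$ of $f$.

*Proof.* On $I$, the function $f$ is a uniform limit of finite sums of functions $c/(\lambda+r)$ with $c,r>0$. Indeed, we can discretize $\mu$ and approximate the constant term by taking $r$ large. Areas of disjoint chains add, so it is enough to approximate one such function.

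Consider a chain of $N$ inverters with driver resistance $r$ and unit load. Let its weighted delay and its area be

$$
c\left(rx_1+\frac{x_2}{x_1}+\dots+\frac{x_N}{x_{N-1}}+\frac1{x_N}\right)
\quad\text{and}\quad
c\,(x_1+\eta x_2+\dots+\eta x_N).
$$

For $\eta=0$, the objective is $c$ times a sum of $N+1$ terms whose product is $\lambda+r$. At the unique unconstrained minimizer these terms are equal, so the area is $c(\lambda+r)^{-N/(N+1)}$. This tends uniformly on $I$ to $c/(\lambda+r)$.

Fix a large $N$, and choose bounds that contain these minimizers in their interior for all $\lambda\in I$. By compactness and uniqueness, the minimizers for $\eta>0$ converge to them uniformly on $I$ as $\eta\to0$. So a small positive $\eta$ gives the required chain. □

Theorem 1 makes interpolation converge at a rate common to all circuits.

**Theorem 3.** Suppose $(\lambda_{\min},\lambda_{\max})$ contains no breakpoint. Then all sizes can be recovered to relative error $\varepsilon$ on $[\lambda_{\min},\lambda_{\max}]$ from

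$$
O\big(\log(2\lambda_{\max}/\lambda_{\min})\,\log(1/\varepsilon)\big)
$$

solves. The prices and the precision of these solves do not depend on the circuit.

*Proof.* Divide the range into intervals $[b,b']$ with $b'\le2b$. Let $f$ be the Stieltjes function equal to $x_k$ on such an interval. By definition 2, $f$ is nonincreasing, $\lambda f(\lambda)$ is nondecreasing, and $|f(\zeta)|\le f(\operatorname{Re}\zeta)$ when $\operatorname{Re}\zeta>0$.

The Bernstein ellipse of $[b,b']$ with parameter $4$ lies in the half-plane $\operatorname{Re}\zeta\ge7b/16$. So inside it, $|f|\le M=\frac{32}{7}f(b')$. For a function analytic and bounded by $M$ in this ellipse, interpolation at $N+1$ Chebyshev points has error at most $\frac43M4^{-N}$. The Lebesgue constant of these points is at most $1+\ln(N+1)$ [17, theorems 8.2 and 15.2].

A solve with precision $\delta\le1$ has error at most $2\delta f(b)\le4\delta f(b')$. Since $f\ge f(b')$ on the interval, the total relative error is at most

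$$
7\cdot4^{-N}+4\delta\,(1+\ln(N+1)).
$$

Take $N=\lceil\log_4(14/\varepsilon)\rceil$ and $\delta=\varepsilon/(8+8\ln(N+1))$. □

### 3.2. Across breakpoints

Let $t=\ln\lambda$, and let $s_k=-d\ln x_k/dt$ away from the breakpoints. By lemma 1, $0\le s_k\le1$. A breakpoint of any component can make $s_k$ jump. We show that these jumps have a bounded sum.

Form a network on the vertices $0,1,\dots,n,\star$. Its symmetric conductances, evaluated at $x(\lambda)$, are

$$
c_{ij}=\gamma_{ij}\frac{x_i}{x_j}+\gamma_{ji}\frac{x_j}{x_i},\qquad
c_{i0}=\frac{\alpha_i}{x_i}+\beta_ix_i,\qquad
c_{i\star}=\lambda\omega_ix_i
$$

for distinct components $i,j$. Put $s_0=0$ and $s_\star=1$. Differentiating $g_i=0$ gives

$$
\sum_jc_{ij}(s_j-s_i)=0\quad\text{for free }i,\qquad s_i=0\quad\text{for all other components.} \tag{2}
$$

Consider the random walk that moves with probabilities proportional to the conductances and stops at $0$ or $\star$. For a set $R$ of components, let $\psi^R_k(t)$ be the probability that the walk from $k$ reaches $\star$ and visits only vertices of $R$ before that. By (2) and the usual description of harmonic functions [8], $s_k=\psi_k^R$ when $R$ is the set of free components.

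**Lemma 3.** For any fixed $R$ and $k$, the function $\psi^R_k(t)$ is continuous, and $|d\psi^R_k/dt|\le1/2$ away from the breakpoints.

The proof is in appendix A.

**Theorem 4.** On any open $t$-interval of length $H$, the total variation of $s_k$ is at most $2+3H/2$.

*Proof.* Let $R(t)$ be the set of components not in the upper status, and $P(t)$ the set not in the lower status. Then $R(t)$ grows, $P(t)$ shrinks, and $s_k=\psi_k^{R\cap P}$. By lemma 3, the variation between breakpoints totals at most $H/2$.

At a breakpoint, let superscripts $-$ and $+$ denote the sets just before and just after it. A walk that stays in $R^+\cap P^+$ but not in $R^-\cap P^-$ must stay in $R^+$ and leave $R^-$. So the jump of $s_k$ is at most $\psi_k^{R^+}-\psi_k^{R^-}$. In the same way, it is at least $-(\psi_k^{P^-}-\psi_k^{P^+})$.

The function $\psi_k^{R(t)}(t)$ lies in $[0,1]$, jumps only upward, and has derivative at least $-1/2$. Hence its jumps total at most $1+H/2$. The same bound holds for the downward jumps of $\psi_k^{P(t)}(t)$. Adding the three bounds proves the theorem. □

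Consequently, each $\ln x_k$ is within $\varepsilon$ of a piecewise linear function of $t$ with $O((1+H)\varepsilon^{-1/2})$ pieces. It suffices to cut so that both the length of each piece and the variation of $s_k$ inside it are at most $\sqrt\varepsilon$. These cuts depend on $k$. In the next section, we find far fewer cuts, common to all components, that control the objective.

## 4. Bisection algorithm for the whole tradeoff

In this section, $p\in\{1,2\}$ and any number of status changes is allowed. In section 4.1, we present the algorithm. In section 4.2, we bound the error of interpolation. In section 4.3, we count the solves.

### 4.1. The algorithm

Let $t_r=\ln\lambda_r$. The range $[\lambda_{\min},\lambda_{\max}]^p$ is covered by $\lceil\ln(\lambda_{\max}/\lambda_{\min})\rceil^p$ unit cubes in $t$. After rescaling the weights $\omega_{ri}$, we may consider only $t\in[0,1]^p$. We write $\phi(z,t)$ for the objective, and $z(t)$, $g(t)$, $F(t)$ for the optimal quantities. Let $F_0$ be the minimum at $t=0$, so that $F_0\le F(t)$.

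For a cube $Q$ with lowest corner $t^-$ and highest corner $t^+$, define

$$
\Gamma(Q)=\big\langle g(t^+)-g(t^-),\ z(t^-)-z(t^+)\big\rangle .
$$

By lemmas 1 and 2, both vectors are non-negative. A hat denotes a quantity computed from approximate solves. In particular, $\hat g(t)=\nabla_z\phi(\hat z(t),t)$ and $\hat F_0=\phi(\hat z(0),0)$.

**Bisection algorithm for the priced unary geometric program.**

S1. Let $h_0$ be the largest power of $1/2$ with $h_0^3\le\varepsilon/12$. Divide $[0,1]^p$ into cubes of side $h_0$.

S2. Solve at all new corners with precision $\delta=\varepsilon/100$.

S3. If some cube has $\hat\Gamma(Q)>\varepsilon\hat F_0/2$, divide it into $2^p$ equal cubes and return to S2.

S4. On each final cube, output the multilinear interpolant of the vectors $\hat z$ at its corners.

The output is feasible, since it is a convex combination of feasible vectors.

### 4.2. Error of interpolation

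The function $\phi$ is a sum of terms $\tau$. Each term is a positive constant times the exponential of one of the linear forms $-z_k$, $z_k$, $z_i-z_j$ and $z_k+t_r$. Let $\tau_0$ be its value at $(z(0),0)$, so that $\sum_\tau\tau_0=F_0$. The gradient $\nabla_z\phi$ is the sum of the terms, each multiplied by a fixed vector of $\ell_1$-norm at most $2$.

If $t$ lies in a cube of side $h$ with lowest corner $t^-$, lemma 1 gives $z(t)-z(t^-)\in[-h,0]^n$. Hence, for every term,

$$
\big|\ln\tau(z(t),t)-\ln\tau(z(t^-),t^-)\big|\le h
\quad\text{and}\quad
\tau(z(t),t)\le \mathrm e\,\tau_0. \tag{3}
$$

The second inequality is the first one applied to the unit cube.

**Lemma 4.** Let $Q\subseteq[0,1]^p$ be a cube of side $h$, let $t\in Q$, and let $\tilde z$ be the multilinear interpolant at $t$ of the exact solutions at the corners. Then

$$
\phi(\tilde z,t)\le F(t)+\tfrac12\Gamma(Q)+3h^3F_0 .
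$$

*Proof.* Write $t=\sum_v\theta_vt^v$ and $\tilde z=\sum_v\theta_vz^v$, where $v$ ranges over the corners and $\theta_v$ are the interpolation weights. Let $g^v=g(t^v)$.

The exponent of a term at $(\tilde z,t)$ is the mean of its exponents at the corners. By (3), their variance is at most $h^2$. So Taylor's formula gives

$$
0\le\sum_v\theta_v\tau(z^v,t^v)-\tau(\tilde z,t)\le\tfrac12\mathrm e\,\tau_0h^2 .
$$

Hence $\|\nabla_z\phi(\tilde z,t)-\sum_v\theta_vg^v\|_1\le3h^2F_0$. Also, $\|\tilde z-z(t)\|_\infty\le h$. By convexity,

$$
\phi(\tilde z,t)-F(t)\le\langle\nabla_z\phi(\tilde z,t),\tilde z-z(t)\rangle
\le\sum_v\theta_v\langle g^v,\tilde z-z(t)\rangle+3h^3F_0 .
$$

Optimality of $z^v$ gives $\langle g^v,z(t)-z^v\rangle\ge0$. So the last sum is at most

$$
\sum_v\theta_v\langle g^v,\tilde z-z^v\rangle
=\tfrac12\sum_{v,w}\theta_v\theta_w\langle g^v-g^w,z^w-z^v\rangle .
$$

By lemmas 1 and 2, we have $|g_k^v-g_k^w|\le g_k(t^+)-g_k(t^-)$ and $|z_k^w-z_k^v|\le z_k(t^-)-z_k(t^+)$. Therefore each inner product is at most $\Gamma(Q)$. □

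### 4.3. Number of solves

A single cube can have $\Gamma(Q)$ of order $h^2F_0$, which would lead to the usual bound $\varepsilon^{-p/2}$. The next lemma shows that the average is of order at most $h^3F_0$. The reason is that a component contributes only when its status changes.

**Lemma 5.** If $[0,1]^p$ is divided into cubes of side $h$, then $\sum_Q\Gamma(Q)\le11p\,h^{3-p}F_0$.

*Proof.* Let $w_k$ be the sum of $\tau_0$ over the terms containing $z_k$. Then $\sum_kw_k\le2F_0$. By (3) and the mean value theorem,

$$
0\le g_k(t^+)-g_k(t^-)\le \mathrm e\,h\,w_k. \tag{4}
$$

So component $k$ contributes at most $\mathrm e\,h^2w_k$ to $\Gamma(Q)$. If it is free at both $t^-$ and $t^+$, its first factor is zero. If it is at the same bound at both corners, its second factor is zero.

Partition the cubes into diagonals $Q,\ Q+(h,\dots,h),\ \dots$. There are at most $ph^{1-p}$ diagonals. Along each one, the highest corner of a cube is the lowest corner of the next. So component $k$ contributes to at most two cubes of each diagonal. Hence

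$$
\sum_Q\Gamma(Q)\le2p\,h^{1-p}\cdot\mathrm e\,h^2\sum_kw_k\le4\mathrm e\,p\,h^{3-p}F_0 . \qquad\square
$$

Lemmas 4 and 5 give our main algorithmic result.

**Theorem 5.** For any priced unary geometric program with $p\in\{1,2\}$, the bisection algorithm gives an $\varepsilon$-optimal solution at every price vector in $[\lambda_{\min},\lambda_{\max}]^p$. It uses

$$
O\big(\lceil\ln(\lambda_{\max}/\lambda_{\min})\rceil^p\,\varepsilon^{-p/3}\big)
$$

solves with precision $\varepsilon/100$, where the implied constant is absolute.

*Proof.* Consider one unit cube. An error of $\delta$ in each coordinate of $z$ changes each term by a factor of at most $\mathrm e^{2\delta}\le1+2.03\delta$. So $F_0\le\hat F_0\le1.03F_0$, and $\|\hat g-g\|_1\le12\delta F_0$ by (3). By (4), $\|g(t^+)-g(t^-)\|_1\le6hF_0$. Since $h\le h_0\le1/4$,

$$
|\hat\Gamma(Q)-\Gamma(Q)|\le24\delta F_0(h+2\delta)+6hF_0\cdot2\delta\le10\delta F_0=\varepsilon F_0/10 .
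$$

A cube that is divided therefore has $\Gamma(Q)>0.4\,\varepsilon F_0$. By lemma 5, at most $28p\,h^{3-p}/\varepsilon$ cubes of side $h$ are divided. Summing over $h=h_0,h_0/2,\dots$ gives at most

$$
56p\,h_0^{3-p}/\varepsilon\le5p\,h_0^{-p}
$$

divisions. So the algorithm stops after $O(h_0^{-p})=O(\varepsilon^{-p/3})$ solves.

A final cube has $\Gamma(Q)\le0.62\,\varepsilon F_0$ and $3h^3\le\varepsilon/4$. By lemma 4, the interpolant of the exact solutions has value at most $(1+0.56\varepsilon)F(t)$. The output is within $\delta$ of it in each coordinate. Its value is thus at most $\mathrm e^{2\delta}(1+0.56\varepsilon)F(t)\le(1+\varepsilon)F(t)$. □

Any solver can be used in step S2. For circuits, the greedy algorithm takes $O(n\log(1/\delta))$ time when the parameters $\sigma<1$ and $\Delta$ of [5] are treated as constants [5, theorem 3]. Under that assumption, the whole tradeoff over a range of fixed ratio takes $O(n\,\varepsilon^{-p/3}\log(1/\varepsilon))$ time.

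## 5. Lower bounds

In this section, we show that the exponent in theorem 5 is optimal in two senses, and that maximum delay behaves differently. All examples consist of $n$ independent gates with ideal drivers and unit loads. Gate $k$ has delay $1/x_k$, and in the weighted formulation it has weight $1/n$.

For $p=1$, let the area be $\frac1n\sum_kx_k$. Give gate $k$ the bounds $\mathrm e^{-\vartheta_k/2}\le x_k\le2$, where $\vartheta_k\in[0,1]$. For $t\in[0,1]$,

$$
z_k(t)=-\tfrac12\min\{t,\vartheta_k\},\qquad
F(t)=\frac{2\mathrm e^{t/2}}n\sum_k\cosh\frac{\max\{0,t-\vartheta_k\}}2\le4. \tag{5}
$$

For $p=2$, label each gate by a point $(m,y)\in[1,2]\times[1,7]$. It contributes $\frac1n\big(1/x+(\lambda_1+m\lambda_2)x\big)$ to the objective, and has bounds $y^{-1/2}\le x\le2$. For $\lambda\in[1,2]^2$, we have $F\le7$, and its optimal log-size is

$$
K(m,y;\lambda)=-\tfrac12\ln\min\{\lambda_1+m\lambda_2,\ y\}. \tag{6}
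$$

In both cases, the Hessian of the objective in $z$ is diagonal with entries at least $2/n$. So every $\varepsilon$-optimal $z$ satisfies

$$
\|z-z(\lambda)\|_2^2\le\varepsilon nF(\lambda). \tag{7}
$$

### 5.1. Linear interpolation schemes

Consider any method whose log-size vectors are linear combinations of a list of stored vectors. The stored vectors may be solutions, derivatives or anything else, and may depend on the circuit. This covers the bisection algorithm and interpolation of log-sizes of any order. We bound the length of the list.

**Lemma 6.** There is a constant $C>0$ with the following property. For every positive integer $N$, there is a circuit of gates of type (6) such that, for any subspace $E\subseteq\mathbb R^n$ of dimension at most $N^2/2$, some $\lambda\in[1,2]^2$ has $\operatorname{dist}(z(\lambda),E)^2\ge Cn/N^3$.

The proof is in appendix B.

**Theorem 6.** Let $p\in\{1,2\}$. For every sufficiently small $\varepsilon$, there is a circuit for which the following holds. If a subspace $E$ contains the log-size vector of an $\varepsilon$-optimal solution for every $\lambda\in[1,\mathrm e]^p$, then $\dim E=\Omega(\varepsilon^{-p/3})$.

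*Proof.* For $p=2$, take the largest $N$ with $C/N^3>7\varepsilon$. By lemma 6 and (7), $\dim E>N^2/2$.

For $p=1$, take $\vartheta_k=k/n$ in (5). The matrix with columns $z(j/n)$, $1\le j\le n$, has entries $-\min\{j,k\}/(2n)$. The inverse of the matrix $(\min\{j,k\})$ is tridiagonal, with absolute row sums at most $4$. So all singular values of our matrix are at least $1/(8n)$. If $\dim E\le n/2$, the Eckart–Young theorem and (7) give

$$
\frac n2\cdot\frac1{64n^2}\le\sum_{j=1}^n\operatorname{dist}(z(j/n),E)^2\le4\varepsilon n^2 .
$$

This fails for the largest $n$ with $512\,\varepsilon n^3<1$. □

### 5.2. Descriptions of the curve

Let $p=1$, and fix a price range. A *description* is a bit string from which a fixed decoder, with no access to the circuit, recovers the optimal value to relative error $\varepsilon$ at every price in the range. To fix the scale, we consider only circuits whose optimal values on the range lie in $[1/4,7]$.

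**Theorem 7.** For weighted delay and $\lambda\in[1,\mathrm e]$, descriptions of $O(\varepsilon^{-1/3}\log(1/\varepsilon))$ bits exist, and $\Omega(\varepsilon^{-1/3})$ bits are necessary. For maximum delay plus $\lambda$ times area, with $\lambda\in[1/4,2]$, descriptions need $\Omega(\varepsilon^{-1/2})$ bits.

*Proof.* *Upper bound.* Run the bisection algorithm, and parametrize a final interval by $\theta\in[0,1]$. The objective along the output is a positive combination of functions $\mathrm e^{\kappa\theta}$ with $|\kappa|\le h_0+4\delta=O(\varepsilon^{1/3})$. Its quadratic Taylor polynomial therefore has relative error $O(\varepsilon)$. The coefficients can be rounded to $O(\log(1/\varepsilon))$ bits. The endpoints need no more, since no interval with $28h^2<\varepsilon$ is divided. Reducing $\varepsilon$ by a constant factor gives the claim.

*Lower bound for weighted delay.* For $S\subseteq\{1,\dots,n\}$, let $\vartheta_k=(k-1)/n$ if $k\in S$, and $\vartheta_k=1$ otherwise. Let $k$ be the smallest index at which two sets $S$ and $S'$ differ. At $t=k/n$, only gate $k$ contributes differently to (5). So the two optimal values differ by at least

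$$
\frac2n\Big(\cosh\frac1{2n}-1\Big)\ge\frac1{4n^3}.
$$

Curves with the same description differ by at most $8\varepsilon$. Hence $2^n$ descriptions are needed whenever $32\,\varepsilon n^3<1$.

*Lower bound for maximum delay.* Take $2n$ gates, with area $\frac1{2n}\sum_kx_k$ and upper bounds $3$. For $S\subseteq\{1,\dots,n\}$, let $L_k=1+k/n$ if $k\in S$, and $L_k=1$ for all other gates. Writing $y=\min_kx_k$, the optimal value is

$$
F_S(\lambda)=\min_{1\le y\le3}\Big(\frac1y+\lambda a_S(y)\Big),
\qquad a_S(y)=\frac1{2n}\sum_k\max\{L_k,y\}.
$$

Taking $y=2$ shows that $F_S\le9/2$ on the range.

Let $k$ be the largest index at which $S$ and $S'$ differ, say $k\in S$. Put $y_0=1+(k-1)/n$. Then $a_S(y_0)-a_{S'}(y_0)=1/(2n^2)$. The convex function $a_S$ has a right derivative $m\in[1/2,1]$ at $y_0$. At the price $\lambda=1/(my_0^2)\in[1/4,2]$, the minimum for $S$ is attained at $y_0$. Therefore

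$$
F_S(\lambda)-F_{S'}(\lambda)\ge\frac{\lambda}{2n^2}\ge\frac1{8n^2}.
$$

Hence $2^n$ descriptions are needed whenever $72\,\varepsilon n^2<1$. □

## 6. Conclusion

We have shown that the solution of a unary geometric program with one price is piecewise Stieltjes, with at most $2n$ breakpoints. The total bending of each size is bounded independently of $n$.

Over a range of fixed ratio, $O(\log(1/\varepsilon))$ solves recover the solution if there is one price and no breakpoint. In general, $O(\varepsilon^{-p/3})$ solves give $\varepsilon$-optimal solutions for $p=1$ or $2$ prices, and no linear scheme for the log-sizes has a better exponent. These results apply to weighted delay, and hence to Lagrangian subproblems with fixed delay multipliers. By theorem 7, the curve for maximum delay, which is the one plotted in [5], admits no description of comparable length in the worst case.

## Appendix A: Proof of lemma 3

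The conductances are continuous in $t$ and $c_{i\star}>0$, so $\psi=\psi^R$ is continuous. If $k\notin R$, then $\psi_k=0$. So assume $k\in R$, and let $t$ be away from the breakpoints. A dot denotes $d/dt$.

Write $\mathcal Lf(i)=\sum_jc_{ij}(f_j-f_i)$. Let $G$ be the inverse of the matrix of $-\mathcal L$ restricted to $R$. Its entries are non-negative. For any function $f$ on the vertices,

$$
\sum_{i\in R}G_{ki}\,\mathcal Lf(i)=\bar f_k-f_k, \tag{8}
$$

where $\bar f_k$ is the expected value of $f$ at the first vertex outside $R$ on the walk from $k$.

If $f_i\,\mathcal Lf(i)=0$, then $\mathcal L(f^2)(i)=\sum_jc_{ij}(f_j-f_i)^2$. This condition holds for $f=\psi$ on $R$, where $\psi$ is harmonic. By (2), it also holds for $f=s$ at every component, *whether free or not*. Apply (8) to $s^2$ and to $\psi^2$. Since $0\le s\le1$, and $\psi$ takes only the values $0$ and $1$ outside $R$, we obtain

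$$
\sum_{i\in R}\sum_jG_{ki}c_{ij}(s_j-s_i)^2\le1,\qquad
\sum_{i\in R}\sum_jG_{ki}c_{ij}(\psi_j-\psi_i)^2=\psi_k-\psi_k^2\le\frac14. \tag{9}
$$

Differentiating the conductances gives $|\dot c_{ij}|\le c_{ij}|s_j-s_i|$, including for $j=0$ and $j=\star$. Differentiating $\mathcal L\psi=0$ on $R$, and using $\dot\psi=0$ outside $R$, gives

$$
\dot\psi_k=\sum_{i\in R}\sum_jG_{ki}\,\dot c_{ij}(\psi_j-\psi_i).
$$

By the Cauchy–Schwarz inequality and (9), $|\dot\psi_k|\le1/2$. □

## Appendix B: Proof of lemma 6

We first allow a continuum of gates, and find a space of dimension $N^2$ on which the kernel (6) is bounded below. The constants $C_1,C_2,\dots$ are positive and independent of $N$. Norms of functions are $L^2$ norms, taken over $[1,2]^2$ for $\lambda$ and over $[1,2]\times[1,7]$ for $(m,y)$.

For a smooth real function $\chi$ supported in $[1,2]^2$, let

$$
K\chi(m,y)=\int K(m,y;\lambda)\chi(\lambda)\,d\lambda,\qquad
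J(m,y)=\int\chi(y-m\lambda_2,\lambda_2)\,d\lambda_2 .
$$

The function $J$ vanishes unless $2\le y\le6$. We have $\partial_yK=-1/(2y)$ for $y<\lambda_1+m\lambda_2$, and $\partial_yK=0$ for larger $y$. So integration by parts gives

$$
\int_1^7K(m,y;\lambda)\,\partial_y(y\,\partial_yJ)\,dy=\tfrac12J(m,\lambda_1+m\lambda_2).
$$

Multiply by $\chi(\lambda)$ and integrate over $\lambda$ and $m$. This gives $\langle K\chi,\partial_y(y\,\partial_yJ)\rangle=\frac12\|J\|^2$. The Poincaré inequality on $[2,6]$ gives $\|\partial_y(y\,\partial_yJ)\|\le10\|\partial_y^2J\|$. Hence, whenever $J\ne0$,

$$
\|K\chi\|\ge\frac{\|J\|^2}{20\,\|\partial_y^2J\|}. \tag{10}
$$

Let $\mathcal F$ denote the Fourier transform. The transform of $J$ in $y$, at frequency $\xi_1$, is $\mathcal F\chi(\xi_1,m\xi_1)$. By Plancherel's theorem,

$$
\|\partial_y^lJ\|^2=\frac1{2\pi}\int_W|\xi_1|^{2l-1}|\mathcal F\chi(\xi)|^2\,d\xi,
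\qquad W=\{\xi:1\le\xi_2/\xi_1\le2\}. \tag{11}
$$

The cone $W$ contains the square $\Omega=[20,20+2\pi]\times[30,30+2\pi]$. Fix a smooth non-negative bump $\chi_0$ in $(0,1)^2$, with support so small that $\mathcal F\chi_0$ has no zero on $\Omega$. Let $X$ be the $N^2$-dimensional space of functions

$$
\chi(\lambda)=\sum_{j\in\{0,\dots,N-1\}^2}d_j\,\chi_0\big(N(\lambda-(1,1))-j\big).
$$

For these functions, $\|\chi\|=N^{-1}\|\chi_0\|\,\|d\|_2$. Also, $|\mathcal F\chi(N\zeta)|=N^{-2}|\mathcal F\chi_0(\zeta)|\,|D(\zeta)|$, where $D$ is the trigonometric polynomial with coefficients $d_j$. The integral of $|D|^2$ over any period square is $4\pi^2\|d\|_2^2$.

Substitute $\xi=N\zeta$ in (11). For $l=0$, keep only $\zeta\in\Omega$. For $l=2$, sum over all period squares and use the rapid decay of $\mathcal F\chi_0$. We get

$$
\|J\|^2\ge C_1N^{-3}\|d\|_2^2,\qquad\|\partial_y^2J\|^2\le C_2N\|d\|_2^2 .
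$$

By (10), $\|K\chi\|\ge C_3N^{-5/2}\|\chi\|$ for all $\chi\in X$.

Now place $n$ gates on a fine uniform grid of points $(m,y)$. Define the operator $Z\chi=n^{-1/2}\int\chi(\lambda)z(\lambda)\,d\lambda$ from $L^2([1,2]^2)$ to $\mathbb R^n$. Then $\|Z\chi\|_2^2$ is the grid average of $(K\chi)^2$. Since $K$ is continuous and $X$ has finite dimension, a sufficiently fine grid gives $\|Z\chi\|_2\ge C_4N^{-5/2}\|\chi\|$ on $X$. So $Z$ has at least $N^2$ singular values of size at least $C_4N^{-5/2}$.

Let $\Pi$ be the orthogonal projection onto a subspace $E$ of dimension at most $N^2/2$. By the Eckart–Young theorem for the Hilbert–Schmidt norm,

$$
\frac1n\int_{[1,2]^2}\operatorname{dist}(z(\lambda),E)^2\,d\lambda
=\|Z-\Pi Z\|_{\mathrm{HS}}^2\ge\frac{N^2}2\cdot\frac{C_4^2}{N^5}.
$$

The lemma follows with $C=C_4^2/2$. □

## References

[1] O. Ajanki, L. Erdős and T. Krüger, Quadratic vector equations on complex upper half-plane, Mem. Amer. Math. Soc. 261 (2019).

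[2] M.R.C.M. Berkelaar, P.H.W. Buurman and J.A.G. Jess, Computing the entire active area/power consumption versus delay trade-off curve for gate sizing with a piecewise linear simulator, in: *Proc. IEEE Intl. Conf. on Computer-Aided Design* (1994).

[3] M.Š. Birman and M.Z. Solomjak, Piecewise-polynomial approximations of functions of the classes $W_p^\alpha$, Math. USSR-Sbornik 2 (1967) 295–317.

[4] C.-P. Chen, C.C.N. Chu and D.F. Wong, Fast and exact simultaneous gate and wire sizing by Lagrangian relaxation, IEEE Trans. Computer-Aided Design 18(7) (1999) 1014–1025.

[5] C. Chu and D.F. Wong, VLSI circuit performance optimization by geometric programming, Annals of Operations Research 105 (2001) 37–60.

[6] R.W. Cottle, Monotone solutions of the parametric linear complementarity problem, Math. Programming 3 (1972) 210–224.

[7] Q. Dong, P. Grigas and V. Gupta, Beyond discretization: Learning the optimal solution path, in: *Proc. Intl. Conf. on Artificial Intelligence and Statistics* (2025), arXiv:2410.14885.

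[8] P.G. Doyle and J.L. Snell, *Random Walks and Electric Networks* (Mathematical Association of America, 1984).

[9] J.P. Fishburn and A.E. Dunlop, TILOS: A posynomial programming approach to transistor sizing, in: *Proc. IEEE Intl. Conf. on Computer-Aided Design* (1985) pp. 326–328.

[10] J. Giesen, J. Müller, S. Laue and S. Swiercy, Approximating concavely parameterized optimization problems, in: *Advances in Neural Information Processing Systems 25* (2012).

[11] Y. Lim and M. Pálfia, Matrix power means and the Karcher mean, J. Functional Analysis 262 (2012) 1498–1514.

[12] J. Mairal and B. Yu, Complexity analysis of the Lasso regularization path, in: *Proc. Intl. Conf. on Machine Learning* (2012), arXiv:1205.0079.

[13] E. Ndiaye, T. Le, O. Fercoq, J. Salmon and I. Takeuchi, Safe grid search with optimal complexity, in: *Proc. Intl. Conf. on Machine Learning* (2019).

[14] G. Rote, The convergence rate of the sandwich algorithm for approximating convex functions, Computing 48 (1992) 337–361.

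[15] R.L. Schilling, R. Song and Z. Vondraček, *Bernstein Functions: Theory and Applications*, 2nd ed. (De Gruyter, 2012).

[16] D.M. Topkis, Minimizing a submodular function on a lattice, Operations Research 26 (1978) 305–321.

[17] L.N. Trefethen, *Approximation Theory and Approximation Practice* (SIAM, 2013).
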